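# The Sample Complexity of Sparse Joint Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**—A deployed classifier must often be evaluated on a population for which no labels are available. The sparse joint shift model makes this possible by assuming that the importance weight depends only on the label and on $k$ unknown features out of $d$. The model is identifiable when the confusion matrices of a given predictor are invertible on the strata formed by $2k$ features, but its sample complexity has remained open. We determine it up to a logarithmic factor. Let each feature take $q$ values, and let the strata with ill-conditioned confusion matrices have mass at most $\xi$. For any accuracy $\epsilon$ above the unavoidable error of order $\xi$,
$$\tilde\Theta\big(q^k/\epsilon^2+\xi^{1/3}(q^k/\epsilon)^{4/3}\big)$$
samples are necessary and sufficient to estimate the weights in $L_1$. When $\xi=0$, not knowing the shifted features therefore costs only a logarithmic factor, although most of the $q^{2k}$ strata may never be observed. For any fixed $\xi>0$, the exponent rises from $k$ to $4k/3$. With binary labels, it returns to $k$ when the predictor's balanced accuracy within strata is bounded below by a constant larger than $3/4$, and no constant smaller than $3/4$ suffices.

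**Index Terms**—Distribution shift, label shift, feature selection, minimax sample complexity, distribution testing.

## I. Introduction

Classifiers are routinely applied to populations other than the one they were trained on. A diagnostic model moves to a new hospital, or a credit model to a new region. New labels are costly, so performance has to be estimated from labeled source data and unlabeled target data. This is impossible for arbitrary shifts, but many shifts involve only a few features. For example, the prevalence of a disease may change by different amounts in different age groups, while the symptoms given age and disease status stay the same.

Chen, Zaharia and Zou [1] formalized this situation as *sparse joint shift*: the ratio of the target and source distributions depends only on the label and on an unknown set $S$ of $k$ features. Label shift and sparse covariate shift are special cases. Once the ratio is estimated, the target performance of any model can be obtained by reweighting source data.

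Suppose that each feature takes $q$ values, and put $m=q^k$. If $S$ is known, one can invert the confusion matrix of a fixed predictor in each of the $m$ strata of $S$, which takes about $m/\epsilon^2$ samples. If $S$ is unknown, this inversion can be carried out for other sets too, and a wrong set fits the data exactly on its own strata. It is exposed on the strata of its union with $S$, of which there are up to $m^2$. The question is whether the sample complexity is $m$, $m^2$, or something in between.

We show that the answer depends on the mass $\xi$ of the strata whose confusion matrices are ill-conditioned. Such strata occur, for instance, wherever the predictor is constant or a label is absent. Up to a factor $O(k\log(dq))$, the minimax sample complexity is
$$\frac{m}{\epsilon^2}+\xi^{1/3}\Big(\frac{m}{\epsilon}\Big)^{4/3}.\tag{1}$$
The first term is the cost when $S$ is known. The second is the price of not knowing it, and it must be paid even to estimate the target error rate of a single classifier.

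The closest earlier guarantee is that of the SEES-d estimator in [1], which fits empirical tables over sets of $2k$ features. It requires every stratum to be nondegenerate. Its error bound decays as the fourth root of the sample size and has a distribution-dependent constant. To our knowledge, no matching upper and lower bounds were known, even for $\xi=0$.

Our algorithm compares candidate sets in pairs, using only sample points that share a stratum of the union. It rests on two devices. First, each comparison is restricted to strata on which the two candidates demonstrably disagree, so that every pair of points in a well-conditioned stratum carries evidence. Second, each candidate's weights are estimated twice, independently, which keeps their sampling error from biasing the comparison in ill-conditioned strata. The lower bound uses Simpson's paradox: two informative confusion matrices can have a singular average.

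Section II reviews earlier work and Section III states the problem. Section IV presents the algorithm and Section V proves (1). Section VI treats accurate predictors and continuous features, and Section VII concludes.

## II. Related Work

We discuss distribution shift first, and then the selection and testing techniques that our proofs use. Table I compares the guarantees.

**Table I.** Samples needed to estimate the weights, with logarithms omitted and $m=q^k$.

| Method | Shifted features | Ill-conditioned strata | Samples |
|---|---|---|---|
| Confusion matrix inversion [2] | None | Not allowed | $1/\epsilon^2$ |
| Stratified inversion (Lemma 1) | Known | Allowed | $m/\epsilon^2$ |
| SEES-d [1] | Unknown | Not allowed | $1/\epsilon^4$ times a distribution-dependent constant |
| This work | Unknown | Allowed | $m/\epsilon^2+\xi^{1/3}(m/\epsilon)^{4/3}$, optimal |

### A. Related Work in Distribution Shift

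Lipton, Wang and Smola [2] estimate label shift by inverting the confusion matrix of a black-box predictor. Regularized and likelihood-based variants are analyzed in [3], [4]. Our estimate within a stratum is that of [2].

Sparse joint shift and its identifiability condition are due to [1]. Tasche [5] studies the model at the population level for general conditioning $\sigma$-algebras. Amoukou et al. [6] characterize the shifted set through a relative entropy criterion. If source and target are read as respondents and nonrespondents, the model describes nonignorable missingness with shadow variables [7], where the identity of the shadow variables is unknown.

### B. Related Work in Structure Selection and Testing

Turğay, Bulucu and Tekin [8] check a candidate tuple of relevant dimensions on tuples of twice the size, one of which contains both the candidate and the truth. Strehl, Diuk and Littman [9] use the same observation for factored decision processes. We use this argument, and our threshold (4) has the form of the relevance test in [8]. Those works need accurate estimates on the doubled tuples, which we cannot afford. Selection by pairwise comparison follows the minimum distance methods in [10].

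Testing the equality of two unknown distributions on $N$ points at constant accuracy takes $\Theta(N^{2/3})$ samples [11]–[13]. Our statistic is related to the one in [13] and to the jackknife Anderson–Rubin statistic [14]. Using two independent nuisance estimates is an instance of double cross-fitting [15]. Hiding informative light cells among uninformative heavy ones comes from [11], [12], [16].

The testing bounds do not transfer directly, as the case $\xi=0$ shows. Our hard instances must satisfy an exact sparse shift under both hypotheses, and they must stay well-conditioned on all coarser strata.

## III. Problem Formulation

Let $\mathcal X=[q]^d$ with $q\ge2$, and let $[L]$ be the label set. The source and target distributions on $\mathcal X\times[L]$ are $P$ and $Q$. The learner receives a predictor $f:\mathcal X\to[L]$, $n$ independent draws of $(X,Y)$ from $P$, and $n$ independent draws of $X$ from $Q$.

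Let $\mathcal V$ be the family of $k$-element subsets of $[d]$, where $k\ge1$, and let $m=q^k$. A *stratum* of $W\subseteq[d]$ is a subset of $\mathcal X$ obtained by fixing $x_W$. Strata of zero source mass are ignored. The confusion matrix of a stratum $z$ is
$$C_z(j,y)=P\big(f(X)=j,\ Y=y\mid X\in z\big).$$
Given $\gamma\in(0,1]$, call $z$ *good* if its smallest singular value satisfies $\sigma_{\min}(C_z)\ge\gamma$, and *bad* otherwise.

**Assumption 1.** There are $S\in\mathcal V$ and a function $w^*:\mathcal X\times[L]\to[0,B]$, depending on $x$ only through $x_S$, such that $Q(x,y)=w^*(x,y)P(x,y)$.

**Assumption 2.** For every $W\supseteq S$ with $|W|\le2k$, the bad strata of $W$ have total source mass at most $\xi$.

For $\xi=0$, Assumption 2 is the quantitative form of the linear independence condition in [1]. We impose no lower bound on the masses of strata or on the size of the shift. The learner knows $k$, $B$ and $\gamma$, but not $S$.

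The error of an estimate $\hat w$ is
$$\|\hat w-w^*\|_1:=\mathbb E_P|\hat w-w^*|=\sup_{|\ell|\le1}\big|\mathbb E_P[\hat w\ell]-\mathbb E_Q[\ell]\big|.$$
It thus measures how well the target performance of all models is estimated. The *sample complexity* is the least $n$ such that, for every $f$, some estimator has error at most $\epsilon$ with probability at least $3/4$ on every instance satisfying the assumptions.

Vector norms are Euclidean and matrix norms are Frobenius. In the upper bounds, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $L$, $B$ and $\gamma$.

## IV. The Learning Algorithm

Algorithm 1 uses the parameters
$$t=\frac{n}{8R},\qquad \theta=\frac{\epsilon t}{m},\qquad \sigma=\frac{\gamma}{4(1+B)},$$
where $R$ is the least odd integer with $R\ge8\log(6m|\mathcal V|^2/\delta)$. It does not need to know $\xi$.

> **Algorithm 1: Tournament on disagreement regions**
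>
> Input: the samples, $f,k,B,\gamma,\epsilon,\delta$.
>
> 1. Form one pilot batch of size $Rt$ and $R$ triples of batches of size $t$.
> 2. From the pilot, compute weights $\tilde w_V$ for every $V\in\mathcal V$, and the candidate family $\mathcal V_0$ in (3).
> 3. For all $V,V'\in\mathcal V_0$, compute the statistic $T_{V,V'}$ in (5) on each triple. Let $\bar T_{V,V'}$ be the median of the $R$ values.
> 4. Choose $\hat V\in\arg\min_{V\in\mathcal V_0}\max_{V'\in\mathcal V_0}(\bar T_{V,V'}-\bar T_{V',V})$.
> 5. Return $\hat w=\tilde w_{\hat V}$.

A *batch of size* $a$ consists of $\mathrm{Poi}(a)$ fresh source points and, independently, $\mathrm{Poi}(a)$ fresh target points. If the data run out or $\mathcal V_0$ is empty, the output is arbitrary.

Each point $i$ carries a mark $(A_i,b_i)$. With $e_j$ the standard basis vectors of $\mathbb R^L$, the mark is $(e_{f(x)}e_y^\top,0)$ for a source point and $(0,e_{f(x)})$ for a target point. Every mark has norm one.

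For a stratum $z$, put $p_z=P(z)+Q(z)$. A batch of size $a$ has $\mathrm{Poi}(ap_z)$ points in $z$, and disjoint strata are independent. Given their number, the marks in $z$ are i.i.d. with mean
$$A_z=\frac{P(z)}{p_z}C_z,\qquad b_z=\frac{Q(z)}{p_z}\,\mathbb E_Q[e_{f(X)}\mid X\in z].$$
If $z$ is good, then $\sigma_{\min}(A_z)\ge4\sigma$. If $z$ lies inside a stratum of $S$, then
$$b_z=A_z\,w^*(x,\cdot)\qquad\text{for }x\in z.\tag{2}$$
Averages over empty strata are defined to be zero.

For a stratum $s$ of some $V\in\mathcal V$, let $\tilde\lambda_s$ be its pilot count divided by $R$, and let $(\tilde A_s,\tilde b_s)$ be its average pilot mark. Call $s$ *usable* if $\tilde\lambda_s\ge\theta$ and $\sigma_{\min}(\tilde A_s)\ge3\sigma$. In that case, set
$$\tilde w_s=\tilde A_s^{-1}\tilde b_s,\qquad u_s=\sigma^{-2}\tilde\lambda_s^{-1/2}.$$
Otherwise, set $\tilde w_s=0$. Define $\tilde w_V(x,\cdot)=\tilde w_s$ for $x\in s$. The candidates are the sets with little unusable mass:
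$$\mathcal V_0=\Big\{V\in\mathcal V:\sum_{\text{unusable strata }s\text{ of }V}\tilde\lambda_s\le(2B+4)\epsilon t\Big\}.\tag{3}$$

Every stratum of $V\cup V'$ has the form $s\cap s'$, where $s$ is a stratum of $V$ and $s'$ is a stratum of $V'$. The *disagreement region* is
$$\mathcal D_{V,V'}=\big\{s\cap s':\ s,s'\text{ usable},\ \|\tilde w_s-\tilde w_{s'}\|>\epsilon+u_s+u_{s'}\big\}.\tag{4}$$
It is symmetric in $V$ and $V'$.

Now fix a triple of batches. For $a\in\{1,2\}$, let $(\hat A_s,\hat b_s)$ be the average mark of batch $a$ in the stratum $s$ of $V$. Set $\hat w_s^{(a)}=\hat A_s^{-1}\hat b_s$ if $\sigma_{\min}(\hat A_s)\ge\sigma$, and $\hat w_s^{(a)}=0$ otherwise. A point $i$ of the third batch that lies in $s$ has residuals $r_i^{(a)}=A_i\hat w_s^{(a)}-b_i$. With $N_z$ the number of points of the third batch in $z$, the statistic is
$$T_{V,V'}=\sum_{z\in\mathcal D_{V,V'}:\,N_z\ge2}\ \frac1{N_z}\sum_{i\ne j\text{ in }z}\big\langle r_i^{(1)},r_j^{(2)}\big\rangle.\tag{5}$$
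Only occupied strata are visited, and each inner sum takes linear time to compute. For fixed $L$, the running time is $\tilde O(|\mathcal V|^2n)$.

**Remark 1.** Neither the algorithm nor its analysis uses the product structure of $\mathcal X$. The family $\mathcal V$ may be any finite family of partitions of an arbitrary space into at most $m$ parts, with $V\cup V'$ read as the common refinement.

## V. Sample Complexity Analysis

### A. The Main Results

**Theorem 1.** There are constants $K_0,K_1$, depending only on $L,B,\gamma$, with the following property. Let Assumptions 1 and 2 hold, let $\epsilon,\delta\in(0,1)$, and let $\xi\le\epsilon$. If
$$t=\frac n{8R}\ \ge\ K_0\max\Big\{\frac m{\epsilon^2},\ \xi^{1/3}\Big(\frac m\epsilon\Big)^{4/3}\Big\},\tag{6}$$
then Algorithm 1 satisfies $\|\hat w-w^*\|_1\le K_1\epsilon$ with probability at least $1-\delta$.

The lower bound holds even for predictors that are well above chance. The *recall* of class $y$ in a stratum $z$ is $P(f(X)=y\mid Y=y,X\in z)$. For binary labels, the *balanced accuracy* is the average of the two recalls.

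**Theorem 2.** Fix $\kappa\in(0,1/8]$. Let $L=2$, $B\ge2$, $\gamma\le\kappa/4$ and $d>4k$. There are a predictor $f$ and a constant $c=c(\kappa)>0$ such that the following hold whenever $m\ge1/c$, $0<\epsilon\le c$ and $\xi\le\epsilon$.

(a) Estimating $w^*$ within $\epsilon$ with probability $3/4$ requires $n\ge c\max\{m/\epsilon^2,\ \xi^{1/3}(m/\epsilon)^{4/3}\}$.

(b) Estimating $Q(f(X)\ne Y)$ within $\epsilon$ with probability $3/4$ requires $n\ge c\max\{m/\epsilon,\ \xi^{1/3}(m/\epsilon)^{4/3}\}$.

Both remain true under the following promise: for every $W$ with $|W|\le2k$, outside strata of total mass $\xi$, all strata of $W$ are good and have balanced accuracy at least $3/4-\kappa$.

Since $R=O(k\log(dq))$ at constant confidence, rescaling $\epsilon$ in Theorem 1 gives (1) for $\xi\le\epsilon/K_1$. Up to logarithmic factors, not knowing $S$ is free exactly when $\xi\lesssim1/(m\epsilon^2)$.

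**Remark 2.** An error of order $\xi$ is unavoidable even when $S$ is known. Suppose that on one stratum of $S$, of mass $\xi$, the label is a fair bit independent of the features. Take the weights to be $(3/2,1/2)$ or $(1/2,3/2)$ there, and $1$ elsewhere. The two choices generate identically distributed data and are at distance $\xi$.

The proof of Theorem 1 has four steps. Lemma 1 shows that the pilot estimates are accurate, so the candidates truly differ throughout their disagreement region. Lemma 2 bounds the bias and variance of the weights used in (5). Lemma 3 computes the mean of the statistic and bounds its variance. Lemma 4 shows that, in a comparison with $S$, the signal absorbs the noise from good strata up to a small remainder. Any candidate that does not lose clearly to $S$ then has accurate weights.

### B. Proof of Theorem 1

We analyze the algorithm with unlimited data and account for running out at the end. Put $\lambda_z=tp_z$. These numbers sum to $2t$ over the strata of any set. We take $K_0\ge\sigma^{-2}\ge64$, and no hidden constant depends on $K_0$. Condition (6) gives
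$$\theta\ge K_0/\epsilon,\qquad m\le\epsilon^2t,\qquad \xi t\le\theta^4.\tag{7}$$
Lemma 1 needs only the first two of these.

**Lemma 1.** With probability at least $1-3m|\mathcal V|e^{-R/4}$, the pilot has the following properties.

(a) Every usable stratum $s$ has $\lambda_s\ge\theta/4$ and $\sigma_{\min}(A_s)\ge2\sigma$, and $w_s:=A_s^{-1}b_s$ satisfies $\|\tilde w_s-w_s\|\le u_s$.

(b) $S\in\mathcal V_0$.

(c) For each $V\in\mathcal V_0$, the strata of $V$ satisfy $\sum_{s\text{ unusable}}p_s+\sum_{s\text{ usable}}p_su_s\lesssim\epsilon$.

*Proof.* For $N\sim\mathrm{Poi}(a)$, we have $\mathbb Ee^{N}\le e^{2a}$ and $\mathbb Ee^{-N}\le e^{-a/2}$. Hence each of
$$\tilde\lambda_s\le2\lambda_s+1,\qquad \lambda_s\le2\tilde\lambda_s+2$$
fails with probability at most $e^{-R}$.

Given a count $N\ge1$, the error of the average mark has expected norm at most $N^{-1/2}$. Changing one mark changes this norm by at most $\sqrt2/N$. McDiarmid's inequality therefore gives
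$$\|(\tilde A_s,\tilde b_s)-(A_s,b_s)\|\le\sqrt{R/N}=\tilde\lambda_s^{-1/2},$$
except with probability $e^{-(\sqrt R-1)^2}\le e^{-R/4}$. Assume that these three inequalities hold for all strata of all $V\in\mathcal V$.

If $\tilde\lambda_s\ge\theta$, then $\theta/4\le\lambda_s\le3\tilde\lambda_s$ and $\|\tilde A_s-A_s\|\le\sigma$. For usable $s$, it follows that $\sigma_{\min}(A_s)\ge2\sigma$ and $\|w_s\|\le1/(2\sigma)$. Part (a) now follows from
$$\tilde w_s-w_s=\tilde A_s^{-1}\big[(\tilde b_s-b_s)-(\tilde A_s-A_s)w_s\big].$$

An unusable stratum of $S$ either has $\tilde\lambda_s<\theta$ or is bad. The first kind contributes at most $m\theta=\epsilon t$ to the sum in (3). The second contributes at most $2(1+B)\xi t+m\le(2B+3)\epsilon t$. This proves (b).

For $V\in\mathcal V_0$, the first sum in (c) is at most $2(2B+4)\epsilon+2m/t\lesssim\epsilon$. The second is $O(t^{-1}\sum_s\sqrt{\lambda_s})=O(\sqrt{m/t})=O(\epsilon)$. ∎

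From now on, we condition on a pilot with these properties. By (2), $w_{s'}=w^*(x,\cdot)$ for every usable stratum $s'$ of $S$ and every $x\in s'$. We will use only the weaker statement that, for every stratum $z\subseteq s'$,
$$\|A_zw_{s'}-b_z\|\lesssim1/\theta,\qquad \|w_{s'}-w^*(x,\cdot)\|\lesssim1/\theta.\tag{8}$$

**Lemma 2.** For usable $s$, let $\bar w_s=\mathbb E\hat w_s^{(a)}$. Then
$$\|\hat w_s^{(a)}\|\le1/\sigma,\qquad \|\bar w_s-w_s\|\lesssim1/\lambda_s,\qquad \mathbb E\|\hat w_s^{(a)}-\bar w_s\|^2\lesssim1/\lambda_s.$$

*Proof.* The first bound is immediate. Let $D=\|(\hat A_s,\hat b_s)-(A_s,b_s)\|$, so that $D\le2$. With $N\sim\mathrm{Poi}(\lambda_s)$,
$$\mathbb ED^2\le\mathbb E\frac1{\max(N,1)}\le\frac2{\lambda_s}.$$
The vector $U=\hat b_s-\hat A_sw_s$ has mean zero and norm $O(D)$. If $D\le\sigma$, then $\hat w_s^{(a)}-w_s=\hat A_s^{-1}U$ and $\|\hat A_s^{-1}-A_s^{-1}\|\lesssim D$. Hence
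$$\hat w_s^{(a)}-w_s=A_s^{-1}U+O(D^2).$$
This also holds when $D>\sigma$, because all terms are bounded. Taking first and second moments proves the lemma. ∎

For $N\sim\mathrm{Poi}(\lambda_z)$, put $\phi_z=\mathbb E(N-1)_+=\lambda_z-1+e^{-\lambda_z}$. Then
$$\phi_z\le\min(\lambda_z,\lambda_z^2)\le3\phi_z,\qquad \operatorname{Var}\big((N-1)_+\big)\le3\phi_z.\tag{9}$$
The variance bound holds because $(N-1)_+$ is a 1-Lipschitz function of $N$ whose square is at most $N(N-1)$.

**Lemma 3.** Fix $V,V'$. For $z\in\mathcal D_{V,V'}$, let $s$ be the stratum of $V$ containing $z$, and let $g_z=A_z\bar w_s-b_z$. Define
$$\mu_{V,V'}=\sum_{z\in\mathcal D_{V,V'}}\phi_z\|g_z\|^2,\qquad \nu_{V,V'}=\sum_{z\in\mathcal D_{V,V'}}\min(1,\lambda_z^2).$$
Then $\mathbb ET_{V,V'}=\mu_{V,V'}$ and $\operatorname{Var}(T_{V,V'})\lesssim\mu_{V,V'}+\nu_{V,V'}$.

*Proof.* We drop the subscripts $V,V'$. All sums over $z$ are within $\mathcal D$. Since $\lambda_s\ge\max(1,\lambda_z)$, (9) gives
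$$\sum_z\phi_z/\lambda_s\le\nu.\tag{10}$$
Put $\zeta_s^{(a)}=\hat w_s^{(a)}-\bar w_s$ and $g_z^{(a)}=g_z+A_z\zeta_s^{(a)}$.

First condition on the first two batches. The contributions $T_z$ of different strata to (5) are independent. Given $N_z=N\ge2$, write $r_i^{(a)}=g_z^{(a)}+\alpha_i^{(a)}$. The pairs $(\alpha_i^{(1)},\alpha_i^{(2)})$ are i.i.d., centered and bounded, and
$$
\begin{aligned}
T_z={}&(N-1)\langle g_z^{(1)},g_z^{(2)}\rangle
+\frac{N-1}N\sum_i\Big(\langle\alpha_i^{(1)},g_z^{(2)}\rangle+\langle g_z^{(1)},\alpha_i^{(2)}\rangle\Big)\\
&+\frac1N\sum_{i\ne j}\langle\alpha_i^{(1)},\alpha_j^{(2)}\rangle.
\end{aligned}
$$
The second term has variance $O((N-1)(\|g_z^{(1)}\|^2+\|g_z^{(2)}\|^2))$. The third has variance $O(1)$, since the summand $(i,j)$ is correlated only with itself and with $(j,i)$.

Averaging over $N$, and applying (9) to the first term, bounds the conditional variance of $T_z$ by a constant times
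$$\phi_z\big(\|g_z^{(1)}\|^2+\|g_z^{(2)}\|^2\big)+\min(1,\lambda_z^2).$$
By Lemma 2, $\mathbb E\|g_z^{(a)}\|^2\le\|g_z\|^2+O(1/\lambda_s)$. With (10), the expected conditional variance of $T$ is thus $O(\mu+\nu)$.

The conditional mean of $T$ is
$$\sum_z\phi_z\langle g_z^{(1)},g_z^{(2)}\rangle=\mu+\sum_s\Big(\langle h_s,\zeta_s^{(1)}+\zeta_s^{(2)}\rangle+\langle\zeta_s^{(1)},G_s\zeta_s^{(2)}\rangle\Big),$$
where $h_s=\sum_{z\subseteq s}\phi_zA_z^\top g_z$ and $G_s=\sum_{z\subseteq s}\phi_zA_z^\top A_z$. The vectors $\zeta_s^{(a)}$ are independent and centered, so $\mathbb ET=\mu$.

Let $\Phi_s=\sum_{z\subseteq s}\phi_z$, which is at most $\lambda_s$. Then $\|G_s\|\le\Phi_s$ and $\|h_s\|^2\le\Phi_s\sum_{z\subseteq s}\phi_z\|g_z\|^2$. By Lemma 2 and (10), the variance of the conditional mean is at most a constant times
$$\sum_s\Big(\frac{\|h_s\|^2}{\lambda_s}+\frac{\Phi_s^2}{\lambda_s^2}\Big)\le\mu+\sum_s\frac{\Phi_s}{\lambda_s}\le\mu+\nu.\qquad∎$$

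Each copy of $T_{V,V'}$ is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $e^{-R/8}$. Hence, except with probability $|\mathcal V|^2e^{-R/8}$, all pairs satisfy
$$|\bar T_{V,V'}-\mu_{V,V'}|\le\tfrac12\mu_{V,V'}+O\big(1+\sqrt{\nu_{V,V'}}\big).\tag{11}$$

For a stratum $z=s\cap s'$ of $V\cup S$ with $s$ and $s'$ usable, let $\Delta_z=w_s-w_{s'}$. Define
$$\Gamma_V=\sum_{z\in\mathcal D_{V,S},\ z\text{ good}}\phi_z\|\Delta_z\|^2,\qquad \tau=\min(m,\theta^2).$$

**Lemma 4.** If $K_0$ is large enough and (11) holds, then every $V\in\mathcal V_0$ satisfies
$$\bar T_{V,S}-\bar T_{S,V}\ge2\sigma^2\Gamma_V-O(\tau).$$

*Proof.* Let $z=s\cap s'\in\mathcal D_{V,S}$. By (4) and Lemma 1(a), $\|\Delta_z\|>\epsilon$. By Lemma 1(a), Lemma 2 and (8),
$$A_z\bar w_s-b_z=A_z\Delta_z+O(1/\theta),\qquad A_z\bar w_{s'}-b_z=O(1/\theta).$$
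Since $1/\theta\le\epsilon/K_0$, both remainders have norm at most $\sigma\|\Delta_z\|$ when $K_0$ is large.

On good strata, $\|A_z\Delta_z\|\ge4\sigma\|\Delta_z\|$. Over bad strata, $\sum_z\lambda_z\le(1+B)\xi t$. Therefore
$$\mu_{V,S}\ge9\sigma^2\Gamma_V,\qquad \mu_{S,V}\le\sigma^2\Gamma_V+O(\xi t/\theta^2).$$
Writing $\nu=\nu_{V,S}=\nu_{S,V}$, we obtain from (11) that
$$\bar T_{V,S}-\bar T_{S,V}\ge3\sigma^2\Gamma_V-O\big(1+\xi t/\theta^2+\sqrt\nu\big).$$

By (7), $\xi t/\theta^2\le\theta^2$. Also $\xi t/\theta^2\le\epsilon t/\theta^2=m/\theta\le m$. So this term is at most $\tau$.

There are at most $m^2$ strata, which gives $\sqrt\nu\le m$. Splitting into good and bad strata, and using $\|\Delta_z\|>\epsilon$ and (9), also gives
$$\nu\le3\Gamma_V/\epsilon^2+(1+B)\xi t.$$
By (7), this implies $\sqrt\nu\lesssim\theta\sqrt{\Gamma_V}+\theta^2$. The arithmetic–geometric mean inequality and the two bounds on $\sqrt\nu$ show that the term $O(\sqrt\nu)$ is at most $\sigma^2\Gamma_V+O(\tau)$. ∎

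We now finish the proof. By Lemma 4, the maximum in step 4 of the algorithm is at most $O(\tau)$ for the candidate $S$. The same then holds for $\hat V$, so $\bar T_{\hat V,S}-\bar T_{S,\hat V}\le O(\tau)$. A second application of Lemma 4 gives $\Gamma_{\hat V}\lesssim\tau$.

Consider the strata $z=s\cap s'$ of $\hat V\cup S$. Those for which $z$ is bad, or $s$ or $s'$ is unusable, have mass $O(\epsilon)$ by Assumption 2 and Lemma 1(c). Since $\hat w$ and $w^*$ are bounded, they contribute $O(\epsilon)$ to the error. On every other stratum, (8) gives
$$\|\tilde w_s-w^*(x,\cdot)\|\le u_s+\|\Delta_z\|+O(\epsilon).$$
Outside $\mathcal D_{\hat V,S}$, we have $\|\Delta_z\|\le\epsilon+2u_s+2u_{s'}$. By Lemma 1(c), all terms in $u_s$ and $u_{s'}$ contribute $O(\epsilon)$.

It remains to sum $p_z\|\Delta_z\|$ over the good strata in $\mathcal D_{\hat V,S}$. Apply the Cauchy–Schwarz inequality separately to the strata with $\lambda_z\le1$ and those with $\lambda_z>1$. By (9),
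$$\frac1t\sum_z\lambda_z\|\Delta_z\|\le\frac{m\sqrt{3\Gamma_{\hat V}}+\sqrt{6t\Gamma_{\hat V}}}t\lesssim\frac{m\theta}t+\sqrt{\frac mt}\le2\epsilon.$$
Thus $\|\hat w-w^*\|_1\lesssim\epsilon$.

The algorithm requests $\mathrm{Poi}(n/2)$ points from each sample, so it runs out of data with probability at most $2e^{-n/6}$. The total failure probability is at most $6m|\mathcal V|^2e^{-R/8}\le\delta$. ∎

### C. Proof of Theorem 2

Here the labels are $0$ and $1$, and constants may depend on $\kappa$. Write $v=(x_1,\dots,x_k)$ and $v'=(x_{k+1},\dots,x_{2k})$. Let $f$ be the parity of the sum of the next $2k+1$ features.

Given $(v,v',f,Y)$, these $2k+1$ features are uniform on the vectors in $\{1,2\}^{2k+1}$ with parity $f$. Any $2k$ of them are then independent of $(v,v',f,Y)$. All remaining features are constant. It is therefore enough to specify the law of $(v,v',f,Y)$, and to check strata formed from coordinates of $(v,v')$.

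*Step 1: the term $m/\epsilon^2$.* Under $P$, let $v$ be uniform, $v'$ constant, and $Y=f$ an independent fair bit. Every confusion matrix is $I/2$. Arrange the values of $v$ in $m'=\lfloor m/2\rfloor$ pairs. Give each pair the weights $1+13\epsilon$ and $1-13\epsilon$ in either order, and give any unpaired value weight $1$.

The Varshamov–Gilbert lemma [17] provides $2^{m'/8}$ such weight functions, any two of which differ on at least $m'/8$ pairs. Their mutual distances exceed $2\epsilon$. Each target has relative entropy at most $(13\epsilon)^2$ with respect to $P$. Fano's inequality gives $n\gtrsim m/\epsilon^2$.

For the remaining terms, suppose that
$$n<c\max\{m/\epsilon,\ \xi^{1/3}(m/\epsilon)^{4/3}\}.\tag{12}$$
We show that both estimation tasks are then impossible. Set
$$n'=1000n,\qquad \rho=\frac{100\epsilon}\kappa,\qquad \lambda=\frac{n'\rho}{m^2},\qquad \pi=\frac{\xi n'}{250m^2}.$$
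Since $\xi\le\epsilon$, (12) implies $n\epsilon\le cm^{4/3}$. For small $c$, we thus have $\rho\le1/20$, $\lambda\le1$ and $\pi\le1/2$.

*Step 2: the construction.* With rows indexed by $f$ and columns by $Y$, let
$$C^1=\begin{pmatrix}\kappa&\frac12-\kappa\\0&\frac12\end{pmatrix},\qquad C^2=\begin{pmatrix}\frac12-2\kappa&0\\\frac12+\kappa&\kappa\end{pmatrix}.$$
Both have norm at most one and determinant at least $\kappa/4$, so both are good. Both have balanced accuracy at least $3/4-\kappa$. Their average, however, is singular:
$$\bar C=\frac12\begin{pmatrix}\frac12-\kappa&\frac12-\kappa\\\frac12+\kappa&\frac12+\kappa\end{pmatrix},\qquad \bar C\begin{pmatrix}1\\-1\end{pmatrix}=0.$$

Let $\chi(v)=(-1)^{v_1+\dots+v_k}$. Call a cell $(v,v')$ an *anchor* if $\chi(v)=\chi(v')$, and *disputed* if $\chi(v)=1$ and $\chi(v')=-1$. The number of disputed cells is $N_0=\lfloor m^2/4\rfloor\ge2m^2/9$.

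Define a random measure $\mathsf P$ as follows.

- The anchors share total mass one equally and have confusion matrix $I/2$.
- Independently, each disputed cell is *heavy* with probability $\pi$. A heavy cell has mass $1/n'$ and matrix $\bar C$.
- Every other disputed cell is *light*. It has mass $\rho/m^2$ and matrix $C^1$ or $C^2$, chosen by an independent fair coin.
- All other cells have mass zero.

The two hypotheses use the weights
$$w^+=1+\tfrac12\chi(v)(-1)^y,\qquad w^-=1+\tfrac12\chi(v')(-1)^y.$$
They agree on anchors and equal $(1\pm\frac12,1\mp\frac12)$ on disputed cells. Put $\mathsf Q=w^\pm\mathsf P$, and let $P$ and $Q$ be the normalizations of $\mathsf P$ and $\mathsf Q$.

*Step 3: the assumptions hold.* The expected heavy mass is at most $\xi/1000$, so the heavy mass is at most $\xi/10$ with probability at least $0.99$. Assume this event. The total masses $|\mathsf P|$ and $|\mathsf Q|$ then lie in $[1,1+\rho]$. Hence $w^*=w^\pm|\mathsf P|/|\mathsf Q|\le2$, and Assumption 1 holds.

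If $W$ contains all coordinates of $(v,v')$, its strata are single cells, and only the heavy ones violate the promise.

Otherwise, each stratum is a disjoint union of lines along one free coordinate. A line through a disputed cell contains at most twice as many disputed cells as anchors. Each anchor has mass at least $1/m^2$, so light cells carry at most a fraction $2\rho\le1/10$ of the stratum.

The strata in which heavy cells carry more than a fraction $1/10$ have total mass at most $\xi$. In every other stratum, anchors carry at least $4/5$ of the mass. Its matrix therefore has smallest singular value at least $2/5-1/5\ge\gamma$. Each class has mass at least $2/5$ and errors have mass at most $1/5$, so its balanced accuracy is at least $3/4$. This proves the promise, and with it Assumption 2.

*Step 4: an accurate estimate reveals the hypothesis.* Let $Z$ be the $\mathsf Q$-mass of errors in light cells, and put $\bar\rho=(1-\pi)N_0\rho/m^2\ge\rho/9$. Then
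$$\mathbb EZ=\bar\rho\,(1\pm\kappa)/2,\qquad \operatorname{Var}Z\le\rho^2/m^2.$$
With probability at least $0.99$, we have $|Z-\mathbb EZ|\le10\rho/m\le\epsilon$. On the event of Step 3,
$$|Q(f\ne Y)-Z|\le\xi/10+\rho^2\le2\epsilon.$$
Both bounds use that $c$ is small. Since $\bar\rho\kappa/2>5\epsilon$, comparing an $\epsilon$-accurate estimate of the error rate with $\bar\rho/2$ identifies the hypothesis.

For the weights, let $P_0$ put mass $\kappa\rho/(2m^2)$ on the event $\{f=0,Y=0\}$ in each disputed cell. This measure is not random. On the event of Step 3 it satisfies $P_0\le P$, and its total mass is at least $\kappa\rho/9>11\epsilon$. On its support, $w^*\ge5/4$ under the first hypothesis and $w^*\le3/4$ under the second. If $\|\hat w-w^*\|_1\le\epsilon$, the sign of $\int(\hat w-1)\,dP_0$ therefore identifies the hypothesis.

*Step 5: the hypotheses are indistinguishable.* Suppose that we observe a labeled Poisson process with intensity $n'\mathsf P$ and an unlabeled one with intensity $n'\mathsf Q$. Each has at least $n$ points with probability at least $0.99$, so we can run the estimator on $n$ points from each. By Steps 3 and 4, a successful estimator yields a test that is correct with probability at least $0.7$ under each hypothesis. The total variation distance between the two laws would then be at least $0.4$.

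Under either hypothesis the cells are independent, and anchors have the same law under both. A disputed cell produces a vector $j\in\mathbb N^6$ of four source counts and two target counts.

For a light cell with matrix $C^i$, the Poisson means are $\lambda a_i^\pm$, where $a_i^\pm=(C^i,C^iw^\pm)$ has entries at most $2$. Because $\bar C$ annihilates $(1,-1)^\top$, the average
$$\bar a=\tfrac12(a_1^\pm+a_2^\pm)=\big(\bar C,\ \bar C(1,1)^\top\big)$$
is the same under both hypotheses. In multi-index notation, the law of a light cell is
$$F_\pm(j)=\frac12\sum_{i=1}^2e^{-\lambda|a_i^\pm|}\,\frac{\lambda^{|j|}(a_i^\pm)^j}{j!}.$$
For $|j|\le1$, the terms of order zero and one in $\lambda$ depend only on $\bar a$. For $|j|\ge2$, we have $F_\pm(j)\le\lambda^22^{|j|}/j!$. Consequently,
$$|F_+(j)-F_-(j)|\lesssim\lambda^22^{|j|}/j!\qquad\text{for all }j.$$

A heavy cell has Poisson means $\bar a$ under both hypotheses. These sum to $2$ and are each at least $3/16$, so its law satisfies $H(j)\ge e^{-2}(3/16)^{|j|}/j!$.

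The law of a disputed cell is $(1-\pi)F_\pm+\pi H$. The squared Hellinger distance between its two versions is at most
$$\min\Big\{\sum_j|F_+(j)-F_-(j)|,\ \sum_j\frac{(F_+(j)-F_-(j))^2}{2\pi H(j)}\Big\}\lesssim\min\Big\{\lambda^2,\frac{\lambda^4}\pi\Big\},$$
where the second entry is omitted if $\xi=0$. Squared Hellinger distance is subadditive over independent cells. For the whole experiment, it is therefore at most a constant times
$$\min\Big\{\frac{n^2\epsilon^2}{m^2},\ \frac{n^3\epsilon^4}{\xi m^4}\Big\}\le c^2,$$
by (12). For small $c$, this contradicts a total variation distance of $0.4$. ∎

## VI. Further Results

### A. Accurate Predictors

The second term of (1) disappears when the predictor is accurate enough.

**Theorem 3.** Let Assumptions 1 and 2 hold with $\xi\le\epsilon$, and let $\eta\in(0,1/2]$. Suppose that, for each $W$ in Assumption 2, every class has recall at least $1/2+\eta$ outside strata of total mass $\xi$. Then $O(Rm/\epsilon^2)$ samples suffice for error $O(\epsilon/\eta)$ with probability at least $1-\delta$.

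*Proof.* Run the pilot with $t=K_0m/\epsilon^2$. Lemma 1 gives $\|\tilde w_S-w^*\|_1\lesssim\epsilon$. Define
$$h_{V,V'}(x)=\operatorname{sign}\big(\tilde w_V(x,f(x))-\tilde w_{V'}(x,f(x))\big),$$
$$J_{V,V'}=\mathbb E_P[\tilde w_Vh_{V,V'}]-\mathbb E_Q[h_{V,V'}]=\mathbb E_P[(\tilde w_V-w^*)h_{V,V'}].$$
By Hoeffding's inequality, $O(R/\epsilon^2)$ fresh points estimate all $J_{V,V'}$ within $O(\epsilon)$. Select $\hat V$ to minimize the maximum over $V'$ of these estimates. Since $J_{S,V'}\le O(\epsilon)$ for every $V'$, we obtain $J_{\hat V,S}\le O(\epsilon)$.

Let $\Delta=\tilde w_{\hat V}-\tilde w_S$, which is constant in $x$ on each stratum of $\hat V\cup S$. Condition on $Y=y$ and on a stratum where the recall bound holds. With probability at least $1/2+\eta$, the function $h_{\hat V,S}$ equals the sign of $\Delta(x,y)$. Hence
$$J_{\hat V,S}\ge2\eta\|\Delta\|_1-O(\xi)-\|\tilde w_S-w^*\|_1.$$
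It follows that $\|\Delta\|_1\lesssim\epsilon/\eta$, so $\tilde w_{\hat V}$ has the stated error. ∎

For binary labels, balanced accuracy at least $3/4+\eta/2$ forces both recalls to be at least $1/2+\eta$. Theorems 2 and 3 thus locate a threshold. For fixed small $\gamma$, $\epsilon$ and $\xi>0$, the sample complexity is $\tilde\Theta(q^k)$ when the guaranteed balanced accuracy exceeds $3/4$, and $\tilde\Theta(q^{4k/3})$ when it is below $3/4$.

### B. Continuous Features

**Corollary 1.** Let $\mathcal X=[0,1]^d$ and let Assumption 1 hold with
$$|w^*(x,y)-w^*(x',y)|\le M\|x_S-x'_S\|_\infty^\beta,$$
where $M>0$ and $\beta\in(0,1]$. Suppose that Assumption 2 holds with $\xi=0$ whenever each coordinate is cut into $q$ equal intervals. For fixed $k,\beta,M$, error $\epsilon$ is attainable with probability at least $1-\delta$ from $O\big(\epsilon^{-2-k/\beta}\log(2d/(\epsilon\delta))\big)$ samples.

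*Proof.* Apply Remark 1 with $q=1+\lceil(MK_0/\epsilon)^{1/\beta}\rceil$ and $t=K_0m/\epsilon^2$, so that $Mq^{-\beta}\le1/\theta$. Let $s'$ be a usable stratum of $S$, let $z\subseteq s'$, and let $x\in s'$. In place of (2), we have
$$\|b_z-A_zw^*(x,\cdot)\|\le1/\theta.$$
Taking $z=s'$ gives $\|w_{s'}-w^*(x,\cdot)\|\le1/(2\sigma\theta)$, and (8) follows. The proof of Theorem 1 uses (2) only through (8). Rescaling $\epsilon$ completes the proof. ∎

Up to the logarithm, this is the classical sample complexity of estimating a $\beta$-Hölder density of $k$ known variables in $L_1$.

## VII. Conclusion

We determined the sample complexity of estimating importance weights under sparse joint shift, up to a factor $O(k\log(dq))$. Although identifiability is stated on $2k$ features, the exponent is $k$ when all strata are well-conditioned and $4k/3$ when a fixed small mass of them is not. For binary labels, a balanced accuracy of $3/4$ within strata is the threshold beyond which the larger exponent is avoided.

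We have not optimized the dependence on $L$, $B$ and $\gamma$. For the error rate of a single classifier, our bounds match in $m$ and $\xi$ at fixed accuracy, but they leave the first term between $m/\epsilon$ and $m/\epsilon^2$.
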